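\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\ml}{\mathrm{P}_{\mathrm{ML}}}
\newcommand{\bk}{\boldsymbol\kappa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}

\title[A sample size threshold on the Stiefel manifold]{An exponential sample size threshold for Dirichlet mixtures of restricted matrix Langevin kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Stiefel manifold $V_{p,d}$ consists of the orthonormal $p$-frames in $\mathbb R^d$. Lin, Rao and Dunson established posterior consistency on this space for Dirichlet process mixtures of matrix Langevin kernels whose parameter has orthogonal columns. We show that this restriction can cost exponentially many observations, and we find the exact exponent. Let $p\ge2$ be fixed and let $n,d\to\infty$ with $d^{-1}\log n\to R<\infty$. The data come from a single matrix Langevin distribution with parameter $dG_0A$, where $G_0$ is a frame and $A$ is fixed, positive definite and not diagonal. With a uniform base measure for the locations and a class of concentration priors that includes the Gamma priors, there is a threshold $R_*>0$, equal to Wyner's common information of a Gaussian vector determined by $A$. For $R<R_*$, posterior draws are asymptotically singular to the truth and miss even the expectation of a bounded Lipschitz function. For $R>R_*$, the posterior is Hellinger consistent. With the unrestricted kernel, polynomially many observations suffice. In an example on $V_{2,d}$, rotating every observation within its own plane raises the required sample size from polynomial to $2^{d+o(d)}$.
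\end{abstract}

\maketitle

\section{Introduction}

Orthonormal frames arise as orientations of orbits and rigid bodies, and also as sets of principal directions, where the ambient dimension may be large. Their standard parametric model is the matrix Langevin distribution \citep{khatri,chikuse}. Its parameter is a $d\times p$ matrix with singular value decomposition $G\bk H^T$. To guard against misspecification, \citet{lrd} proposed Dirichlet process (DP) mixtures of these distributions, with the orientation $H$ fixed at the identity. Building on \citet{bd}, they showed that the restricted kernel still gives weak consistency at continuous densities, and Hellinger consistency of location mixtures under a tail condition on $\bk$. \citet{sengupta} study consistency for a related mixture model. These theorems concern a fixed manifold and do not say how many observations are needed.

We ask how far the two consistency theorems of \citet{lrd} extend when $d$ grows with the sample size $n$. The test case is the parametric model that the mixture is meant to enlarge. We keep $p$ fixed and draw the data from one full rank matrix Langevin distribution with concentrations proportional to $d$. If its parameter does not have orthogonal columns, then under standard priors the conclusions of both theorems fail below $n=e^{R_*d+o(d)}$ and hold at larger exponential sample sizes, for an explicit $R_*>0$. The Hellinger lower bound holds for every base measure and every prior on $\bk$. Thus a consistency theorem for the restricted mixture that covers the matrix Langevin family must require $d=O(\log n)$. Restoring $H$, which has only $p(p-1)/2$ degrees of freedom, makes a polynomial sample size sufficient for the same data.

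The constant $R_*$ is an instance of the common information of \citet{wyner}, which is the exponential rate of the number of product distributions needed to approximate many independent copies of a dependent vector. \citet{xu} treat several variables and Gaussian examples, and \citet{yu} prove coding theorems for Gaussian sources. The volume bound and the random choice of atoms in our approximation theorem come from this literature. Here, however, neither the rows nor the columns of an observation are independent, and a suitable continuous mixture has to be constructed. Moreover, counting components does not explain the failure of weak consistency, which requires a direct study of the posterior clusters. Among other results on high-dimensional mixtures, \citet{chandra} show that the posterior partition can degenerate when the dimension grows with $n$ fixed. \citet{romanov} relate channel capacity to the sample complexity of Gaussian mixtures that truly have exponentially many components. In our setting the truth has one component.

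Section \ref{sec:geom} collects the geometric facts that we use. Section \ref{sec:model} describes the model and states the results. Section \ref{sec:inf} discusses the posterior clusters and works out an example. The proofs are in the appendix.

\section{Geometry of the Stiefel manifold in high dimensions}\label{sec:geom}

Let $V_{p,d}=\{X\in\mathbb R^{d\times p}:X^TX=I_p\}$, with invariant probability measure $\lambda$. We write $\langle X,Y\rangle=\tr(X^TY)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. Throughout, $p$ is fixed and $d\ge4p+2$.

The manifold lies in a ball of radius $\sqrt p$ in $\mathbb R^{dp}$. For $0<r\le1$ it therefore has an $r$-net with at most $(3\sqrt p/r)^{dp}$ points. By invariance,
\begin{equation}\label{eq:ball}
\lambda\{X:\|X-G\|\le r\}\ge\{r/(3\sqrt p)\}^{dp},\qquad G\in V_{p,d}.
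\end{equation}

For a $p\times p$ matrix $Y$ with $\|Y\|_{\op}<1$, set
\[
J(Y)=-\tfrac12\log\det(I_p-Y^TY)=\sum_{k\ge1}\frac{\tr\{(Y^TY)^k\}}{2k},
\]
and let $J=\infty$ elsewhere. This function is lower semicontinuous. Each term of the series is a multiple of a power of a Schatten norm, so $J(Y)-\|Y\|^2/2$ is convex.

Complete $G\in V_{p,d}$ to an orthogonal matrix $[G:G_\perp]$. If $X\sim\lambda$, then
\begin{equation}\label{eq:dec}
X=GY+G_\perp W(I_p-Y^TY)^{1/2},
\end{equation}
where $W$ is uniform on $V_{p,d-p}$ and independent of $Y=G^TX$. The Lebesgue density of $Y$ is $c_d\exp\{-\nu J(Y)\}$, with $\nu=d-2p-1$ \citep[Section 3.3]{chikuse}. Laplace's method gives $\log c_d=o(d)$.

Finally, let
\[
\mu(t)=\frac{2t}{1+\sqrt{1+4t^2}},\qquad\text{so that}\qquad \mu(t)=t\{1-\mu(t)^2\}.
\]
This is an increasing, concave, $1$-Lipschitz map of $[0,\infty)$ onto $[0,1)$. We apply it to positive semidefinite matrices through their eigenvalues. Since $\nabla J(Y)=Y(I_p-Y^TY)^{-1}$, we have $\nabla J(\mu(A))=A$ for every $A\succeq0$.

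\section{Bayesian nonparametric model}\label{sec:model}

The matrix Langevin density with respect to $\lambda$ is $\ml(X|F)=e^{\langle F,X\rangle}/Z(F)$. The normalizing constant depends only on the singular values of $F$. Since $\|X\|=\sqrt p$,
\begin{equation}\label{eq:lip}
|\log\ml(X|F)-\log\ml(X|F')|\le2\sqrt p\,\|F-F'\|.
\end{equation}
The \emph{restricted kernel} of \citet{lrd} is $g(X,G,\bk)=\ml(X|G\bk)$, where $G\in V_{p,d}$ and $\bk=\diag(\kappa_1,\dots,\kappa_p)\succeq0$. Their location-scale and location mixtures are
\begin{align}
f(X)&=\int g(X,G,\bk)\,P(\dif\bk\,\dif G),&& P\sim DP(\alpha P_0),\label{eq:ls}\\
f(X)&=\int g(X,G,\bk)\,P(\dif G),&& (P,\bk)\sim DP(\alpha P_0)\times\pi_{\bk}.\label{eq:loc}
\end{align}
We keep $\alpha>0$ fixed. Given $X_1,\dots,X_n$, let $\Pi_n$ be the posterior distribution of $f$ and $\hat f$ its mean. The Hellinger distance is given by $d_H^2(f,f_0)=1-\int\sqrt{ff_0}\,\dif\lambda$.

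We say that the prior has \emph{uniform locations} if $P_0=\pi_{\bk}\times\lambda$ in \eqref{eq:ls}, or $P_0=\lambda$ in \eqref{eq:loc}, and the $\kappa_j$ are independent under $\pi_{\bk}$ with a common density $\pi_d$. We use the following conditions on $\pi_d$, in which $b\ge1$, $\gamma>0$ and $C$ are constants.
\begin{itemize}
\item[(P1)] For all $0<u<v$, $\ \inf_{ud\le t\le vd}\pi_d(t)\ge\exp\{-O(d^b)\}$.
\item[(P2)] For all $u>0$, $\ \pi_d(t')\le e^{o(d)}\pi_d(t)$ uniformly over $t'\ge t\ge ud$.
\item[(P3)] For all $t>0$ and all $d$, $\ \pi_{\bk}(\kappa_1>td)\le C\exp(-t^\gamma)$.
\end{itemize}
All three hold if either $\kappa_j$ or $\kappa_j/d$ has a fixed Gamma or Weibull distribution, with $b=1$ in the Gamma case. They also hold for the prior in the data analysis of \citet{lrd}, which has uniform locations and exponential concentrations restricted to $[5,\infty)$.

Fix a positive definite $p\times p$ matrix $A$, and for each $d$ let $G_0\in V_{p,d}$ be arbitrary. The observations are independent with density
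\[
f_0(X)=\ml(X|dG_0A).
\]
This is a restricted kernel exactly when $A$ is diagonal. Put $M=\mu(A)$ and $\Sigma=I_p-M^2$, and define
\begin{equation}\label{eq:R}
R_*=\min\Big\{\frac12\log\frac{\det\Sigma}{\det D}:\ D\text{ diagonal},\ 0\prec D\preceq\Sigma\Big\}.
\end{equation}
Writing $D=I_p-m^2$ shows that $R_*$ is the minimum of $J(m)-J(M)$ over nonnegative diagonal $m$ with $m^2\succeq M^2$. If $D\preceq\Sigma$ and the determinants agree, then $D=\Sigma$. Hence $R_*>0$ if and only if $A$ is not diagonal.

\begin{remark}
The common information of $\zeta\sim N(0,\Sigma)$ is the least mutual information between $\zeta$ and a variable $W$ given which the coordinates of $\zeta$ are independent \citep{wyner,xu}. It equals $R_*$. Indeed, $D=\E\,\mathrm{Cov}(\zeta|W)$ is diagonal with $D\preceq\Sigma$, the conditional entropy of $\zeta$ is at most that of $N(0,D)$, and a Gaussian $W$ attains this bound for any admissible $D$. The proofs use only \eqref{eq:R}.
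\end{remark}

Our first result counts the restricted kernels needed to approximate $f_0$.

\begin{theorem}\label{th:approx}
\textup{(i)} Let $R<R_*$. There is $c>0$ such that, for all large $d$, every mixture $f$ of at most $e^{Rd}$ restricted kernels satisfies $\int\min(f,f_0)\,\dif\lambda\le e^{-cd}$. The weights, locations and concentrations are arbitrary.

\textup{(ii)} Let $R>R_*$. There is a positive definite diagonal matrix $a$ such that, for every $K$ and all large $d$, some equally weighted mixture $f_N$ of $N=\lfloor e^{Rd}\rfloor$ restricted kernels with common concentration $\bk=da$ satisfies $\|f_N-f_0\|_1\le d^{-K}$.
\end{theorem}

\subsection{Posterior consistency and its threshold}

All limits are taken as $d\to\infty$ and $n=n_d\to\infty$. To examine weak consistency we use the function
\[
z(X)=\|G_0^TX-M\|.
\]
It is $1$-Lipschitz and bounded by $2\sqrt p$, so its sample average estimates its expectation at rate $n^{-1/2}$ in any dimension. If $G_0$ consists of the first $p$ coordinate vectors, then $z$ is a fixed function of the top $p\times p$ block of $X$.

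\begin{theorem}\label{th:below}
Suppose that $A$ is not diagonal and $d^{-1}\log n\to R\in[0,R_*)$. Consider either model \eqref{eq:ls} or \eqref{eq:loc}.

\textup{(i)} For any base measures and any priors on $\bk$, and for every $\epsilon>0$,
\[
\Pi_n\{f:d_H(f,f_0)\le1-\epsilon\}\to0
\]
uniformly over all data sets.

\textup{(ii)} Assume uniform locations, \textup{(P2)} and \textup{(P3)}. Then $\int zf_0\,\dif\lambda=O(d^{-1/2})$, but for every $\epsilon>0$ there is $\delta>0$ with
\[
\limsup\ \E\,\Pi_n\Big\{f:\int zf\,\dif\lambda\le\delta\Big\}\le\epsilon.
\]
In particular $\liminf\E\int z\hat f\,\dif\lambda>0$. In model \eqref{eq:ls} we also have $d_H(\hat f,f_0)\to1$ in probability.
\end{theorem}

The next theorem shows that $R_*$ is the exact exponent, and that the restriction on the kernel is responsible for it.

\begin{theorem}\label{th:above}
Consider either model, with uniform locations, \textup{(P1)} and \textup{(P3)}.

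\textup{(i)} If $d^{-1}\log n\to R\in(R_*,\infty)$, then for every $k>0$,
\[
\E\,\Pi_n\{f:d_H(f,f_0)>d^{-k}\}\to0.
\]

\textup{(ii)} Replace the kernel by $\ml(X|G\bk H^T)$, where $H$ is an additional mixing parameter, independent and uniform on $O(p)$ under the base measure. If $n/(d^{b+1}\log^2n)\to\infty$, then $\E\,\Pi_n\{f:d_H(f,f_0)>\epsilon\}\to0$ for every $\epsilon>0$. The same holds for the restricted kernel when $A$ is diagonal.
\end{theorem}

\begin{remark}
The case $R=0$ of Theorem \ref{th:below} includes all polynomial sample sizes. The theorem also covers the Weibull priors suggested by \citet[Remark 3.1]{lrd}, whose shape exceeds $(p+2)dp$, since these satisfy (P2) and (P3). Our results do not contradict consistency for fixed $d$, and we make no claim at $R=R_*$.
\end{remark}

\section{Inference below the threshold}\label{sec:inf}

Theorem \ref{th:below}(ii) is not a consequence of Theorem \ref{th:approx}. Take a diagonal $m$ with $M^2\prec m^2\prec I_p$ and a frame $G$ with $G_0^TG=Mm^{-1}$. By Lemma \ref{lem} below, the single restricted kernel with location $G$ and $\mu(\bk/d)=m$ gives $z$ an expectation of order $d^{-1/2}$. So the model can get this expectation right with one component, and the theorem says that the posterior does not do so.

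The proof works with the Chinese restaurant representation that is also used for computation. The location of a cluster of bounded size remains uncertain, which shrinks its predictions towards zero and makes them biased. A large cluster can be unbiased only if its kernel satisfies the constraint in \eqref{eq:R}. Its likelihood then exceeds the true likelihood by a factor of at least $e^{R_*d-o(d)}$ per observation. When $R<R_*$, a sample of size $e^{Rd}$ contains no large subset with this property.

\subsection{Rotated two-frames}

Let $p=2$ and let $\rho$ be the correlation coefficient of $\Sigma$. Rescale $\Sigma$ and $D$ so that $\Sigma$ has unit diagonal. The constraint in \eqref{eq:R} becomes $D_1,D_2\le1$ and $(1-D_1)(1-D_2)\ge\rho^2$. By the Cauchy--Schwarz inequality, $\sqrt{D_1D_2}\le1-|\rho|$, with equality at $D_1=D_2=1-|\rho|$. This gives the known bivariate formula \citep{xu}
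\[
R_*=\frac12\log\frac{1+|\rho|}{1-|\rho|}.
\]

Now take data from $g(\cdot,G,da)$ with $a=\diag(\sqrt{56},\sqrt2)$, and use uniform locations and Gamma priors. By Theorem \ref{th:above}(ii), the posterior is consistent once $n/\log^2n$ is of larger order than $d^2$.

Next replace each $X_i$ by $X_iH^T$, where $H$ is the rotation through $\pi/4$. This turns each frame within its own plane and loses no information. The new data have density $f_0$ with $G_0=GH^T$ and $A=HaH^T$. The eigenvalues of $\Sigma$ are $1/8$ and $1/2$, so $|\rho|=3/5$ and $R_*=\log2$. For $0<\eta<1$, the same procedure is now consistent with $(2+\eta)^d$ observations, while with $(2-\eta)^d$ observations its draws are asymptotically singular to the truth.

The minimum in \eqref{eq:R} is additive over diagonal blocks. For even $p$, repeating this block gives the threshold $2^{dp/2+o(d)}$, which is exponential in the dimension of the manifold.

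\section{Appendix}

Below, $c$ and $C$ denote positive constants that do not depend on $d$ or $n$ and may change from line to line.

\begin{lemma}\label{lem}
Let $G\in V_{p,d}$ and $A'\succeq0$.

\textup{(i)} There are $c_1,c_2>0$, depending only on $p$, such that if $X\sim\ml(\cdot|dGA')$ and $E$ is a $d\times p$ matrix with $\|E\|_{\op}\le1$, then
\[
\PP\big(\|E^T\{X-G\mu(A')\}\|>t\big)\le c_1e^{-c_2dt^2},\qquad t>0.
\]

\textup{(ii)} Uniformly over $G$, $X$ and $A'$ in a bounded set,
\[
d^{-1}\log\ml(X|dGA')=J(\mu(A'))+\langle A',G^TX-\mu(A')\rangle+o(1).
\]
\end{lemma}

\begin{proof}
The density depends on $X$ only through $Y=G^TX$. Hence \eqref{eq:dec} still holds with $W$ uniform and independent of $Y$, and $Y$ has density proportional to $\exp\{d\langle A',Y\rangle-\nu J(Y)\}$. The mode is $Y^*=\mu(dA'/\nu)$. By concavity of $\mu$,
\[
\|Y^*-\mu(A')\|\le\sqrt p\,(d/\nu-1)=O(1/d).
\]
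The log density plus $\nu\|Y-Y^*\|^2/2$ is concave with its maximum at $Y^*$. In polar coordinates, the density of $\|Y-Y^*\|$ is thus $r^{p^2-1}e^{-\nu r^2/2}$ times a nonincreasing function of $r$. It follows that $\nu\|Y-Y^*\|^2$ is stochastically smaller than $\chi^2_{p^2}$.

Each entry of $E^TG_\perp W$ is the inner product of a uniform unit vector in $\mathbb R^{d-p}$ with a vector of length at most one. It exceeds $t$ in absolute value with probability at most $2e^{-(d-p)t^2/2}$. Together with \eqref{eq:dec}, these bounds prove (i).

Laplace's method gives $d^{-1}\log Z(dGA')\to\langle A',\mu(A')\rangle-J(\mu(A'))$. The left side is $\sqrt p$-Lipschitz in $A'$, so the convergence is uniform on bounded sets. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}\textup{(i)}]
For $\eta>0$ let $T=\{X:z(X)\le\eta\}$. For a component $(G,\bk)$ of $f$ put $m=\mu(\bk/d)$ and $T_{G,\bk}=\{X:\|G^TX-m\|\le\eta\}$. Call the component \emph{aligned} if $\|G_0^TGm-M\|\le2\eta$. Let $T'$ be $T$ with the sets $T_{G,\bk}$ of all aligned components removed.

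Every component gives $T'$ mass at most $c_1e^{-c_2d\eta^2}$. This follows from Lemma \ref{lem}(i), with $E=G$ for aligned components and $E=G_0$ for the others. The same bound holds for the mass of $T^c$ under $f_0$.

Let $J_\eta$ be the infimum of $J(Y)$ over triples $(Y,m,B)$ such that $m$ is diagonal with entries in $[0,1]$ and
\[
\|B\|_{\op}\le1,\qquad\|Y-m\|\le\eta,\qquad\|Bm-M\|\le2\eta.
\]
As $\eta\to0$, any limit of such triples has $Y=m$ and $M^2=mB^TBm\preceq m^2$. Compactness and lower semicontinuity give $\liminf_{\eta\to0}J_\eta\ge J(M)+R_*$.

For an aligned component, the density of $Y$ in \eqref{eq:dec} gives $\lambda(T_{G,\bk})\le\exp\{-\nu J_\eta+o(d)\}$. On $T$, Lemma \ref{lem}(ii) gives $f_0\le\exp\{dJ(M)+d\eta\|A\|+o(d)\}$. Fix $R'\in(R,R_*)$. For small $\eta$ and large $d$, each aligned component therefore removes $f_0$-mass at most $e^{-R'd}$ from $T$. Hence
\[
\int\min(f,f_0)\,\dif\lambda\le\int_{T'}f\,\dif\lambda+\int_{(T')^c}f_0\,\dif\lambda\le2c_1e^{-c_2d\eta^2}+e^{-(R'-R)d}.\qedhere
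\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:approx}\textup{(ii)}]
Shrinking a minimizer in \eqref{eq:R} slightly gives a positive diagonal $m$ with $M^2\prec m^2\prec I_p$ and $J(m)-J(M)<R$. Put $a=\mu^{-1}(m)$, $D=I_p-m^2$ and $B_0=Mm^{-1}$. Then $\|B_0\|_{\op}<1$.

Let $X\sim g(\cdot,G,da)$, where $B=G_0^TG$ has operator norm less than one. Write $Y'=G^TX$ and $Y=G_0^TX$. We have $G_0^TG_\perp=(I_p-BB^T)^{1/2}O^T$ for some $O\in V_{p,d-p}$. So \eqref{eq:dec} gives
\begin{equation}\label{eq:V}
Y=BY'+(I_p-BB^T)^{1/2}\,V\,(I_p-Y'^TY')^{1/2},
\end{equation}
where $V=O^TW$ is independent of $Y'$ and has density proportional to $e^{-(\nu-p)J(V)}$. Regard \eqref{eq:V} as defining $V$ in terms of $(B,Y',Y)$. Up to a factor that depends only on $d$, the density of $(Y',Y)$ is then
\begin{equation}\label{eq:joint}
w(B,Y',Y)\exp\big[-d\{J(Y')-J(m)-\langle a,Y'-m\rangle+J(V)\}\big].
\end{equation}
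Here $w$ does not depend on $d$, and is smooth and positive near $(B_0,m,M)$. The expression in braces is nonnegative and vanishes at that point.

\emph{Step 1: a Gaussian deconvolution.}
Let $\cH_Y$ be the Hessian of $J$ at $Y$, with quadratic form $\cH_Y[\cdot]$. For $p\times p$ matrices $\xi,v$, put
\[
\cL(\xi,v)=B_0\xi+(I_p-B_0B_0^T)^{1/2}vD^{1/2}.
\]
We claim that
\begin{equation}\label{eq:fisher}
\cH_M[\cL(\xi,v)]<\cH_m[\xi]+\|v\|^2\qquad\text{for }(\xi,v)\ne0.
\end{equation}
Write $u=\cL(\xi,v)$. For small $t$, let $(\zeta_1,\zeta_2,\zeta_3)$ be a centered Gaussian vector in $\mathbb R^{3p}$ with covariance
\[
\Lambda_t=\begin{pmatrix}I_p&B_0&M+tu\\B_0^T&I_p&m+t\xi\\(M+tu)^T&(m+t\xi)^T&I_p\end{pmatrix}.
\]
Taking the Schur complement of the middle block shows that $\Lambda_t\succ0$ and
\[
-\tfrac12\log\det\Lambda_t=J(B_0)+J(m+t\xi)+J\big(tv+O(t^2)\big).
\]
For a centered Gaussian family whose covariance is affine in $t$, the Fisher information is the second derivative of $-\frac12\log\det$ of the covariance. So the right side of \eqref{eq:fisher} is the information in $(\zeta_1,\zeta_2,\zeta_3)$ at $t=0$, and the left side is the information in $(\zeta_1,\zeta_3)$.

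The score of a marginal is the conditional expectation of the full score. This gives the weak form of \eqref{eq:fisher}. Equality requires the full score to be a constant plus a quadratic form $q(\zeta_1,\zeta_3)$. Suppose this holds. The law of $(\zeta_1,\zeta_2)$ does not depend on $t$, so the score has conditional mean zero given $(\zeta_1,\zeta_2)$. At $t=0$, the vector $\zeta_3-m\zeta_2$ is independent of $(\zeta_1,\zeta_2)$. Hence $q(\zeta_1,m\zeta_2)$ is constant. Since $m$ is invertible, $q=0$, so the information vanishes and $(\xi,v)=0$. This proves \eqref{eq:fisher}.

Now let $\xi\sim N(0,\cH_m^{-1})$ and let $v$ be an independent standard Gaussian matrix. An operator and its adjoint have the same norm, so \eqref{eq:fisher} is equivalent to $\mathrm{Cov}\{\cL(\xi,v)\}\prec\cH_M^{-1}$. There is thus a nondegenerate centered Gaussian matrix $\beta$, independent of $(\xi,v)$, such that
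\begin{equation}\label{eq:u}
u=\beta m+\cL(\xi,v)\sim N(0,\cH_M^{-1}).
\end{equation}
Let $\varphi(\beta,\xi,u)$ be the joint density, with marginals $\varphi_1(\beta)$ and $\varphi_0(u)$. The cross-covariance of $\beta$ and $u$ is invertible. Given $u$, the matrix $\beta$ is therefore Gaussian with a fixed covariance and a mean that is an invertible linear function of $u$. By induction on the degree, every polynomial in $u$ equals $\E_\varphi\{q(\beta)|u\}$ for some polynomial $q$.

\emph{Step 2: a continuous mixture.}
We correct the Gaussian mixing density order by order, in the spirit of \citet{kruijer}. Put $\varepsilon=d^{-1/2}$ and fix an integer $\ell>2K$. Let $q_0=1$, and let $q_1,\dots,q_\ell$ be polynomials to be chosen independently of $d$. Draw $\beta$ from the density proportional to
\[
\varphi_1(\beta)\sum_{k=0}^\ell\varepsilon^kq_k(\beta)\qquad\text{on }\{\|\beta\|\le\log d\},
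\]
which is positive there for large $d$. Set $B=B_0+\varepsilon\beta$, and draw $G$ uniformly from the frames with $G_0^TG=B$. Let $\bar f=\E\,g(\cdot,G,da)$.

Both $\bar f$ and $f_0$ are invariant under the orthogonal maps that fix $G_0$, so both are functions of $Y=G_0^TX$. Hence $\|\bar f-f_0\|_1$ is the $L^1$ distance between the two laws of $u=(Y-M)/\varepsilon$.

Put $\xi=(Y'-m)/\varepsilon$. By Lemma \ref{lem}(i), the region $\|\beta\|\le\log d$, $\|\xi\|,\|u\|\le2\log d$ has probability $1-O(e^{-c\log^2d})$. Taylor expansion of \eqref{eq:joint} shows that, uniformly on this region, the density of $(\beta,\xi,u)$ is proportional to
\[
\varphi(\beta,\xi,u)\Big\{\sum_{k=0}^\ell\varepsilon^kq_k(\beta)\Big\}\Big\{\sum_{k=0}^\ell\varepsilon^kr_k(\beta,\xi,u)+o(\varepsilon^\ell)\Big\}.
\]
Here $r_0=1$, and the $r_k$ are polynomials that depend neither on $d$ nor on the $q_k$. Indeed, the leading term of the exponent is $-\frac12\cH_m[\xi]-\frac12\|v\|^2$, with $v$ determined by \eqref{eq:u}. The remainder is at most $\varepsilon^{\ell+1}$ times a power of $\log d$.

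In the same way, under $f_0$ and outside a set of probability $O(e^{-c\log^2d})$, the density of $u$ is proportional to $\varphi_0(u)\{\sum_{k\le\ell}\varepsilon^k\psi_k(u)+o(\varepsilon^\ell)\}$, for polynomials $\psi_k$ with $\psi_0=1$. By Step 1 we can solve successively
\[
\E_\varphi(q_k|u)=\psi_k(u)-\sum_{j<k}\E_\varphi(q_jr_{k-j}|u),\qquad k=1,\dots,\ell,
\]
since each right side is a polynomial in $u$.

A polynomial times a Gaussian density has integral $O(e^{-c\log^2d})$ outside the regions above. Integrating out $(\beta,\xi)$ therefore shows that both unnormalized densities of $u$ lie within $O(\varepsilon^\ell)$ in $L^1$ of $\varphi_0\sum_{k\le\ell}\varepsilon^k\psi_k$. The integral of this function tends to one. After normalization we obtain $\|\bar f-f_0\|_1=O(\varepsilon^\ell)=o(d^{-K})$.

\emph{Step 3: finitely many atoms.}
This is the random covering argument of \citet{wyner}. Draw $G_1,\dots,G_N$ independently from the law of $G$ in Step 2, and let $f_N=N^{-1}\sum_kg(\cdot,G_k,da)$. For $\eta>0$ put $T=\{z\le\eta\}$ and
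\[
\tilde g_k(X)=g(X,G_k,da)\,\mathbf 1\{X\in T,\ \|G_k^TX-m\|\le\eta\}.
\]
Since $\|G_0^TG_km-M\|\le\varepsilon\log d$, Lemma \ref{lem}(i) shows that the truncation removes mass at most $e^{-cd}$. Lemma \ref{lem}(ii) gives $\tilde g_k\le g^*$ with $g^*=\exp\{dJ(m)+d\eta\|a\|+o(d)\}$. By the Cauchy--Schwarz inequality,
\[
\E\|f_N-\bar f\|_1\le2e^{-cd}+\int_T\Big(\frac{\E\tilde g_1^2}{N}\Big)^{1/2}\dif\lambda\le2e^{-cd}+\Big\{\frac{\lambda(T)g^*}{N}\Big\}^{1/2}.
\]
Convexity of $J$ gives $\lambda(T)\le\exp\{-dJ(M)+d\eta\|A\|+o(d)\}$. As $J(m)-J(M)<R$, the bound is exponentially small for small $\eta$. Some realization of $f_N$ therefore has the required accuracy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:below}\textup{(i)}]
Let $\theta_i$ be the latent draw from $P$ attached to $X_i$. Condition on the data and the $\theta_i$, and also on $\bk$ in model \eqref{eq:loc}. Then
\begin{equation}\label{eq:conj}
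P\sim DP\Big(\alpha P_0+\sum_{i=1}^n\delta_{\theta_i}\Big);
\end{equation}
see \citet[Chapter 5]{gv}. The mass of $P$ outside $\{\theta_1,\dots,\theta_n\}$ has mean at most $\alpha/(\alpha+n)$. Theorem \ref{th:approx}(i), with an exponent between $R$ and $R_*$, applies to the remaining part of the mixture. For any data, the posterior mean of $\int\min(f,f_0)\,\dif\lambda$ is thus at most $e^{-cd}+\alpha/(\alpha+n)$. The result follows from Markov's inequality and
\[
1-d_H^2(f,f_0)\le\Big\{2\int\min(f,f_0)\,\dif\lambda\Big\}^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:below}\textup{(ii)}]
Lemma \ref{lem}(i) gives $\int zf_0\,\dif\lambda=O(d^{-1/2})$.

Draw the data from $f_0$. Then draw the partition into clusters and the cluster parameters from the posterior, with $P$ integrated out. Independently draw a uniform index $\iota\in\{1,\dots,n\}$. Let $S$ be the cluster containing $\iota$, with size $s$, sample mean $\bar X$ and parameters $(G,\bk)$. Set
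\[
a=\bk/d,\quad m=\mu(a),\quad D=I_p-m^2,\quad t_j=(G^T\bar X)_{jj},\quad\omega=\|G_0^TGm-M\|.
\]
The diagonal entries of $a,m,D$ are denoted by $a_j,m_j,D_j$. Let $\av$ denote averaging over $\iota$ alone. For a random variable $x$, write $x^\circ=x$ in model \eqref{eq:ls} and $x^\circ=\av x$ in model \eqref{eq:loc}. We shall prove that
\begin{equation}\label{eq:goal}
\lim_{\delta\to0}\ \limsup_{d\to\infty}\ \PP(\omega^\circ\le\delta)=0.
\end{equation}

This implies the theorem. In model \eqref{eq:ls}, Markov's inequality gives $\PP(\av\omega\le\delta)\le2\PP(\omega\le2\delta)$, so \eqref{eq:goal} holds for $\av\omega$ in both models. By Lemma \ref{lem}(i), $\int z\,g(\cdot,G,\bk)\,\dif\lambda=\omega+O(d^{-1/2})$. Under \eqref{eq:conj}, the variable $\int zf\,\dif\lambda$ therefore has mean $\av\omega+o(1)$, and its variance is $O(1/n)$. This proves the assertions about $z$. In model \eqref{eq:ls} we also obtain
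\[
\E\int_{\{z\le d^{-1/4}\}}\hat f\,\dif\lambda\le\frac{\alpha}{\alpha+n}+\PP(\omega\le2d^{-1/4})+c_1e^{-c_2\sqrt d}\to0.
\]
The $f_0$-mass of the same set tends to one, so $d_H(\hat f,f_0)\to1$ in probability.

The proof of \eqref{eq:goal} rests on five facts.

\emph{(a) We have $G_0^T\bar X=M+o_P(1)$.}
Indeed, $\av\|G_0^T\bar X-M\|\le n^{-1}\sum_iz(X_i)$, and the right side has mean $O(d^{-1/2})$.

\emph{(b) With $Q=\bar X^T\bar X$, there is a random $p\times p$ matrix $U$ such that}
\begin{equation}\label{eq:U}
\begin{gathered}
G_0^TGm=G_0^T\bar XU+o_P(1),\qquad\bar X^TGm=QU+o_P(1),\\
U^TQU=m^2-DU/s.
\end{gathered}
\end{equation}
Given all the other variables, $G$ has density $\ml(\cdot|ds\bar Xa)$. Take a polar decomposition $s\bar Xa=\hat G\hat A$, and put $\Gamma=I_p-\mu(\hat A)^2$ and $U=sa\Gamma m$. Since $\mu(\hat A)=\hat A\Gamma$, we have $\hat G\mu(\hat A)m=\bar XU$. The first two relations follow from Lemma \ref{lem}(i) with $E=G_0$ and $E=\bar X$, as that lemma is uniform in $\hat A$. For the third, $U^TQU=m\mu(\hat A)^2m=m^2-m\Gamma m$, and $m=Da$ gives $m\Gamma m=DU/s$.

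\emph{(c) For each $j$, $\ m_j\le\max(t_j^\circ,0)+o_P(1)$.}
Given all the other variables, $\kappa_j$ has density proportional to
\[
\pi_d(\kappa_j)\exp\big[s'\{\kappa_jt_j^\circ-\log Z(G\bk)\}\big],
\]
where $s'=s$ in model \eqref{eq:ls} and $s'=n$ in model \eqref{eq:loc}. The derivative of $\log Z(G\bk)$ in $\kappa_j$ is the mean of $(G^TX)_{jj}$ under the kernel. By Lemma \ref{lem}(i) it equals $\mu(\kappa_j/d)+O(d^{-1/2})$, uniformly in $\bk$.

Fix $\eta>0$ and put $\tau=\max(t_j^\circ,0)$. If $\tau+\eta\ge1$, then $m_j\le\tau+\eta$. Otherwise let $x_1=d\mu^{-1}(\tau+\eta)\ge\eta d$. For large $d$, the exponent above has derivative at most $-\eta/2$ on $[x_1,\infty)$. By (P2), for $x\ge x_1$ the density at $x+\eta d$ is at most $e^{-\eta^2d/2+o(d)}$ times the density at $x$. Integrating shows that $\kappa_j\le x_1+\eta d$ with probability tending to one. In that case $m_j\le\tau+2\eta$.

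\emph{(d) The matrices $a$ are tight.}
By \eqref{eq:lip}, $f_0\le e^{Cd}$. A spherical cap $\{y:x^Ty>1-c_0\}$ has uniform measure at most $(2c_0)^{(d-1)/2}$. Choose $c_0>0$ so small that $n^2e^{Cd}(2c_0)^{(d-1)/2}\to0$. With probability tending to one, $(X_i^TX_{i'})_{jj}\le1-c_0$ for all $i\ne i'$ and all $j$. We work on this event. Each column of the mean of two or more observations then has length at most $(1-c_0/2)^{1/2}\le1-c_0/4$.

In model \eqref{eq:ls}, (c) now gives $m_j\le1-c_0/4+o_P(1)$ on $\{s\ge2\}$. Given the data and the partition, the concentration of a singleton follows its prior, because $\int g(X,G,\bk)\,\lambda(\dif G)=1$. So (P3) gives tightness.

In model \eqref{eq:loc}, let $\ell=\max_ja_j$ and suppose $\ell\ge1$. Applying \eqref{eq:ball} with $r=\ell^{-1/2}$ gives
\[
Z(G\bk)e^{-\tr\bk}\ge\int e^{-\ell d\|X-G\|^2/2}\lambda(\dif X)\ge e^{-d/2}(9p\ell)^{-dp/2}.
\]
For any set $S'$ of at least two observations and any frame $G'$, it follows that
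\[
\prod_{i\in S'}g(X_i,G',\bk)\le\big\{e^{1/2}(9p\ell)^{p/2}e^{-c_0\ell/4}\big\}^{d|S'|}\le e^{-(R+1)d|S'|},
\]
provided $\ell$ exceeds a constant $L_0$. Up to a factor free of $\bk$, the marginal likelihood of $\bk$ is
\[
\sum_{\text{partitions}}\ \prod_{S':|S'|\ge2}\alpha^{1-|S'|}(|S'|-1)!\int\prod_{i\in S'}g(X_i,G',\bk)\,\lambda(\dif G').
\]
The partition into singletons contributes $1$ for every $\bk$. Group the partitions by the number $k$ of observations that are not singletons, and recall that $\prod(|S'|-1)!$ sums to $k!$ over all partitions of $k$ points. For $\ell>L_0$ and large $d$, the marginal likelihood is then at most
\[
\sum_{k\ge0}\big\{n\max(1,\alpha^{-1})e^{-(R+1)d}\big\}^k\le2.
\]
So for $L\ge L_0$, the posterior probability of $\{\ell>L\}$ is at most twice its prior probability. Tightness again follows from (P3).

\emph{(e) For all $L,\eta>0$ there is $s_0$ such that, with probability tending to one,}
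\begin{equation}\label{eq:count}
\frac1{d|S'|}\sum_{i\in S'}\log\frac{g(X_i,G',\bk')}{f_0(X_i)}\le R+3\eta
\end{equation}
\emph{for all subsets with $|S'|\ge s_0$, all $G'$ and all $\bk'\preceq LdI_p$.}
By \eqref{eq:lip}, there is a net of $e^{Cd}$ parameter values that approximates each such $\log g$ uniformly within $\eta d$. For a fixed net point and a fixed subset, Markov's inequality shows that the left side of \eqref{eq:count} exceeds $R+2\eta$ with probability at most $e^{-(R+2\eta)d|S'|}$. For large $d$ there are at most $n^k\le e^{(R+\eta)dk}$ subsets of size $k$. The union bound is $\sum_{k\ge s_0}e^{Cd-\eta dk}$, which tends to zero if $s_0>C/\eta$.

\emph{Conclusion.}
Suppose that \eqref{eq:goal} fails. Along a subsequence there are $\delta_d\to0$ such that the events $\{\omega^\circ\le\delta_d\}$ have probability bounded away from zero. Condition on these events. Facts (a)--(e) remain valid. In model \eqref{eq:loc} the events do not involve $\iota$, which stays uniform and independent. In both models, therefore, a bounded nonnegative variable $x$ is $o_P(1)$ if and only if $x^\circ$ is. In particular $\omega=o_P(1)$, and so
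\begin{equation}\label{eq:order}
m^2\succeq(G_0^TGm)^T(G_0^TGm)=M^2+o_P(1).
\end{equation}
Thus each $m_j$ exceeds a positive constant with probability tending to one.

Since $M$ is invertible, (a) and the first relation in \eqref{eq:U} give $U=I_p+o_P(1)$. The other two relations then give $\bar X^TGm=m^2-D/s+o_P(1)$. Taking diagonal entries,
\begin{equation}\label{eq:shrink}
t_j=m_j-\frac{D_j}{sm_j}+o_P(1).
\end{equation}
The positive part of $t_j-m_j+D_j/s$ is therefore bounded and $o_P(1)$. Hence $t_j^\circ\le m_j-D_j(1/s)^\circ+o_P(1)$. On the other hand, (c) and the lower bound on $m_j$ give $m_j\le t_j^\circ+o_P(1)$. So $D_j(1/s)^\circ=o_P(1)$. By (d), $1/D_j$ is tight. It follows that $s\to\infty$ in probability, and \eqref{eq:shrink} gives $t_j=m_j+o_P(1)$.

Now Lemma \ref{lem}(ii), together with (a) and (d), yields
\[
\frac1{ds}\sum_{i\in S}\log\frac{g(X_i,G,\bk)}{f_0(X_i)}=J(m)-J(M)+o_P(1)\ge R_*+o_P(1).
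\]
The inequality holds because \eqref{eq:order} implies $D\preceq\{1+o_P(1)\}\Sigma$. Since $s\to\infty$ and $a$ is tight, this contradicts (e) when $3\eta<R_*-R$ and $L$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:above}]
Both parts follow from one bound, which is valid for either kernel. Its proof uses the standard prior mass and testing method \citep{gv}, with the stick-breaking sieve of \citet{shen}.

Let $f_N=N^{-1}\sum_{k\le N}\ml(\cdot|F_k)$ be a mixture of kernels of the model with common concentration $da$, where $a$ is a fixed positive definite diagonal matrix. Assume $N,d\le n$, and put
\[
\Delta=nd\|f_N-f_0\|_1+N(d^b+d\log n).
\]
We claim that, for $\epsilon=\epsilon_d\le1$,
\begin{equation}\label{eq:master}
\Delta\,d\log n=o(n\epsilon^2)\quad\text{implies}\quad\E\,\Pi_n\{d_H(f,f_0)>\epsilon\}\to0.
\end{equation}
Choose integers $h$ with $h/\Delta\to\infty$ and $hd\log n=o(n\epsilon^2)$. Under the prior, the weights of $P$ are $w_k=y_k\prod_{l<k}(1-y_l)$, where the $y_k$ are independent $\mathrm{Beta}(1,\alpha)$ variables. The atoms are independent draws from $P_0$.

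We first bound the denominator of the posterior. Consider the event that, for every $k\le N$,
\[
1-1/n\le(N-k+1)y_k\le1,
\]
the concentrations of the $k$th kernel are within $1/n$ of those of $F_k$, and its orientations are within $1/(nd)$ of those of $F_k$. By \eqref{eq:ball}, its analogue on $O(p)$ and (P1), this event has prior probability at least $\exp\{-CN(d^b+d\log n)\}$. On it $w_k\ge(1-1/n)/N$ for $k\le N$, so \eqref{eq:lip} gives $f\ge e^{-C/n}f_N$.

By \eqref{eq:lip}, $\log(f_0/f_N)\le Cd$. Since $\log x\le(1+\log x)(1-1/x)$ for $x\ge1$,
\[
\int f_0\log_+(f_0/f_N)\,\dif\lambda\le Cd\,\|f_N-f_0\|_1.
\]
Writing $\Pi$ for the prior, Markov's inequality now shows that, with probability tending to one,
\begin{equation}\label{eq:den}
\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\Pi(\dif f)\ge e^{-h}.
\end{equation}

Next, let $\mathcal F$ consist of the mixtures with $\sum_{k>h}w_k\le1/n$ whose first $h$ kernels have concentrations at most $dn^{1/\gamma}$. The variable $-\log\sum_{k>h}w_k$ is Gamma with shape $h$ and rate $\alpha$. Since $\log n=o(h)$ and $h=o(n)$, condition (P3) gives
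\[
\Pi(\mathcal F^c)\le(e\alpha\log n/h)^h+Che^{-n}\le e^{-2h}
\]
for large $d$. Discretize the first $h$ weights, and use \eqref{eq:lip} to discretize the first $h$ kernel parameters. This covers $\mathcal F$ by $\exp(Chd\log n)$ balls of $L^1$ radius $C/n$. Their Hellinger radius is $O(n^{-1/2})=o(\epsilon)$. Hence $\mathcal F\cap\{d_H(f,f_0)>\epsilon\}$ is covered by $e^{o(n\epsilon^2)}$ Hellinger balls of radius $\epsilon/2$ with centers in that set.

For each such ball there is a test of $f_0$ against the ball with both error probabilities at most $e^{-cn\epsilon^2}$, where $c$ is universal \citep[Appendix D]{gv}. Take the maximum of these tests and use \eqref{eq:den} and Fubini's theorem. This gives
\[
\E\,\Pi_n\{d_H(f,f_0)>\epsilon\}\le o(1)+e^{o(n\epsilon^2)-cn\epsilon^2}+e^h\big(e^{-2h}+e^{-cn\epsilon^2}\big)\to0,
\]
which proves \eqref{eq:master}.

For (i), choose $R'\in(R_*,R)$ and take $f_N$ from Theorem \ref{th:approx}(ii), with exponent $R'$ and $K=2k+4$. Then $N/n$ is exponentially small and $\log n=O(d)$. So $\Delta\,d\log n=O(nd^{-2k-1})$, and \eqref{eq:master} applies with $\epsilon=d^{-k}$.

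For (ii), write $A=HaH^T$ with $a$ diagonal. Then $dG_0A=(G_0H)(da)H^T$, so $f_0$ is itself an unrestricted kernel. If $A$ is diagonal, it is a restricted kernel. Take $N=1$ and $f_N=f_0$. Then $\Delta\,d\log n=O(d^{b+1}\log^2n)=o(n)$, and \eqref{eq:master} applies with any fixed $\epsilon\le1$.
\end{proof}

\end{document}
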